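# A Short Proof of the Consistency-Restoration Theorem for Testable Relations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Delgrande's theorem on learning from examples concerns a sentence that is derivable from a learner's hypotheses. It states that tests on the instances confirming those hypotheses will refute one of them, or else will support the sentence or one that implies it. The published argument carries evidence through the derivation step by step. This paper gives a short proof that never examines the derivation, and that holds for any threshold of evidence. The relations involved are assumed to be testable, which is automatic for terms without composition or image. A strict containment is treated as the pair of sentences that defines it. Counterexamples show that the statement fails if either qualification is dropped.

## 1. Introduction

Hypotheses formed from incomplete data need not fit together. A learner may have evidence that $P$ coincides with $Q$, and that $Q$ coincides with $R$, while having none that $P$ coincides with $R$. The main theorem of [Delgrande 87, section 2.3] says that such gaps can be closed by asking about individuals that have already been encountered.

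The aim of this paper is to prove that theorem directly. The rest of this section describes the idea and its antecedents. The second section contains the definitions and the whole proof. The third shows why the statement needs two qualifications, and the fourth compares the proof with the original.

### 1.1. The Approach

Take the instances that confirm the premisses, and test every relevant relation on them. If no premiss is refuted, then the two sides of each equational premiss agree on these instances. One obstacle remains: agreement counts as evidence only when both sides are true, and they may both be false. It is removed by rewriting $s=t$ as

$$s\cup\neg t \;=\; t\cup\neg s .$$

The new equation is equivalent to the old, even without the law of the excluded middle. Both of its sides are true wherever $s$ and $t$ are known to agree.

As in the source, I assume that known facts are correct and are never withdrawn, and that a known predicate can be tested on known individuals.

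### 1.2. Related Work

The framework and the theorem are from [Delgrande 87], which outlines a proof and refers to [Delgrande 85] for details. I have not seen the latter, and my comparison is with the published outline. I know of no proof by another method. Testing facts along a derivation in order to locate a false premiss is also the basis of contradiction backtracing [Shapiro 81]. Questions about incomplete three-valued data are studied, in a different setting, in [Burmeister and Holzer 00].

The tools used here are standard. The truth tables are those of [Kleene 52] and the algebras are those of [Kalman 58]. Merging several equations into one goes back, in the two-valued case, to [Boole 1854]. The use of a direct product to eliminate negated equations follows [McKinsey 43]. The equivalence displayed above is elementary and may well be folklore; it is proved below.

## 2. Restoring Consistency

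### 2.1. Initial Considerations

I recall Delgrande's language HL and algebra HLA, omitting his subscript $h$. As in HLA, one arity is considered at a time. An *instance* is a known individual, or a tuple of known individuals of that arity.

Terms are built from *atoms* by $\neg$, $\cap$ and $\cup$. An atom is a predicate name, or a term whose outermost operator is converse, composition or image. These three operators are not operations of HLA, which therefore leaves atoms unanalysed.

Write $t(x)=1$ if the term $t$ is known to be true of the instance $x$, $t(x)=-1$ if it is known to be false, and $t(x)=0$ otherwise. The rules for known extensions and antiextensions then read

$$(\neg t)(x)=-t(x),\quad (s\cap t)(x)=\min(s(x),t(x)),\quad (s\cup t)(x)=\max(s(x),t(x)).$$

To *test* an atom at $x$ is to determine ground instances so that its value at $x$ is non-zero. This can always be done for an atom without composition or image, a converse being tested at the reversed pair. Once all the atoms of a term have been tested at $x$, the term is non-zero there.

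The sentences are of three kinds.

1. *Equations* $s=t$. These include containment $s\subseteq t$, defined as $s\cap t=s$, and disjointness, defined as $s\subseteq\neg t$.
2. *Denials* $s\neq t$ of equations. The sentence $s\not\subset t$ is read as $s\not\subseteq t$; section 3.2 covers the alternative reading.
3. *Strict containments* $s\subset t$. Such a sentence is defined as the pair $s\subseteq t$, $s\neq t$, and is treated as that pair.

**Definition:** An instance $x$ *confirms* $s=t$ if $s(x)=t(x)=1$, and *refutes* it if $s(x)=-t(x)\neq0$. An equation *may be hypothesised* if no instance refutes it and its confirming instances form an adequate set. A denial is confirmed by any instance that refutes the equation denied, and may be hypothesised if there is one.

Here "adequate" stands for the evidence criterion, which is the same for all equations. I assume only that adequate sets are non-empty and that a superset of an adequate set is adequate. Having at least $f$ members, for any $f\geq1$, is such a criterion.

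The postulates P1–P10 of HLA define the *Kleene algebras*. These are the bounded distributive lattices with an involution $\neg$ that satisfies De Morgan's laws and

$$s\cap\neg s\;\leq\; t\cup\neg t. \tag{K}$$

Boolean algebras are Kleene algebras, and so are products of Kleene algebras. A sentence is *derivable* from premisses in HLA, or *implied* by them, if it follows from them and the postulates by the logic of equality. Equivalently, it is true in every Kleene algebra under every assignment to the atoms that makes the premisses true.

### 2.2. Turning Agreement into Evidence

**Definition:** Let $E$ be a finite non-empty set of equations. Let $C$ consist of the terms $s\cup\neg t$ and $t\cup\neg s$, for each $s=t$ in $E$. Then $E^*$ is the equation

$$\bigcap C=\bigcup C .$$

**Lemma:**

1. If $s(x)=t(x)\neq0$ for every $s=t$ in $E$, then $x$ confirms $E^*$.
2. If $x$ refutes $E^*$, then $x$ refutes a member of $E$.
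3. $E^*$ implies every member of $E$. If $E$ has just one member, the two are equivalent.

**Proof:** (1) Every term of $C$ has value $1$ at $x$.

(2) Some term of $C$, say $s\cup\neg t$, has value $-1$ at $x$. So $s(x)=-1$ and $t(x)=1$.

(3) $E^*$ makes all terms of $C$ equal. So for $s=t$ in $E$ we have $s\cup\neg t=t\cup\neg s$ and, on negating, $t\cap\neg s=s\cap\neg t$. By distributivity, $s\leq t\cup u$ implies $s\leq t\cup(s\cap u)$. Starting from $s\leq s\cup\neg t=t\cup\neg s$, this rule and (K) give

$$s\;\leq\; t\cup(s\cap\neg s)\;\leq\; t\cup\neg t .$$

A second use of the rule gives

$$s\;\leq\; t\cup(s\cap\neg t)\;=\;t\cup(t\cap\neg s)\;=\;t .$$

By symmetry $s=t$. Conversely, $s=t$ makes its own two terms in $C$ equal. ∎

### 2.3. The Theorem

**Theorem:** Let $\alpha_1,\ldots,\alpha_n$ ($n\geq1$) have been hypothesised, and let $\alpha$ be derivable from them in HLA. Assume that the atoms of these sentences can be tested at the confirming instances of $\alpha_1,\ldots,\alpha_n$. After these tests, either

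1. one of $\alpha_1,\ldots,\alpha_n$ is refuted, or
2. $\alpha$ may be hypothesised, or
3. some $\alpha'$ that implies $\alpha$ in HLA may be hypothesised.

When $\alpha$ is a strict containment, and so a pair of sentences, $\alpha'$ may also be a pair.

**Proof:** Let $X$ be the set of instances tested, and let $E$ be the set of equations among the premisses. Suppose that no premiss is refuted. On $X$ the two sides of an equation in $E$ are non-zero and are not opposite, so

$$s(x)=t(x)\neq0\quad\text{for all } x\in X \text{ and all } s=t \text{ in } E. \tag{$*$}$$

First let $\alpha$ be derivable from $E$. If $E$ is empty, take $\alpha'=\alpha_1$. Otherwise $X$ is adequate, since it contains the evidence for a member of $E$. By the lemma, all of $X$ confirms $E^*$, nothing refutes $E^*$, and $E^*$ implies $\alpha$. So we may take $\alpha'=E^*$. This proves the theorem when all the premisses are equations.

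To allow for denials, interpret each atom by its values on $X$, as an element of the Boolean algebra $B=\{-1,1\}^X$. The members of $E$ are true in $B$ by $(*)$. The denials among the premisses are true in $B$ because $X$ contains a confirming instance of each. Hence $\alpha$ is true in $B$.

If $\alpha$ is a denial, its sides are therefore opposite at some $x\in X$, and alternative 2 holds.

If $\alpha$ is an equation, let $K$ be any Kleene algebra with an assignment making $E$ true. All the premisses are true in $K\times B$, since the equations hold in both coordinates and the denials hold in the second. So $\alpha$ is true in $K\times B$, and hence in $K$. Thus $\alpha$ is derivable from $E$, which is the case already treated.

If $\alpha$ is a strict containment, apply these two cases to its two parts. ∎

Alternative 3 allows $\alpha'$ to be stronger than $\alpha$, and it can hold even though $\alpha$ has a known counterexample. The same proof gives a sharper result if one further instance may be tested.

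**Corollary:** In the theorem, let $\alpha$ be an equation and let $E$ be non-empty. If $\alpha$ is refuted after the tests, choose one refuting instance $y$, and assume that the atoms are tested at $y$ also. Then either a premiss is refuted, or else nothing refutes $\alpha$ and the *equivalent* equation $\{\alpha\}^*$ may be hypothesised. In the latter case $\alpha$ itself may be hypothesised, provided that one of its sides is true on an adequate subset of $X$.

**Proof:** Suppose that no premiss is refuted, and add $y$, if there is one, to $X$. As before, $\alpha$ is true in $B$, so its sides are equal and non-zero throughout $X$. Hence there is no such $y$, and nothing refutes $\alpha$. The claim about $\{\alpha\}^*$ now follows from the lemma, and the last claim from the definition of confirmation. ∎

For example, take the premisses $P\subseteq Q$, $Q\subseteq R$ and $R\subseteq S$. The term $P$ is true on the adequate set that confirms the first premiss. So either a premiss is refuted, or $P\subseteq S$ itself may be hypothesised.

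The corollary does need the further instance. Let $P$, $Q$ and $R$ be known true of $a$, and let $P(b)$ and $\neg R(b)$ be known, with $Q(b)$ unknown. Then $a$ alone confirms $P=Q$ and $Q=R$, while $b$ refutes $P=R$. No test at $a$ changes anything.

## 3. The Two Qualifications

The theorem raises two questions:

1. Can testability be dispensed with when compositions or images occur?
2. Can $\alpha'$ always be a single sentence of HL when $\alpha$ is a strict containment?

The answer to both is no. In the examples, one confirming instance is adequate. All ground instances are already known, so tests can add nothing.

### 3.1. Composition and Image

In [Delgrande 87] the known antiextension of a composition or image is empty, so such an atom never has value $-1$. The theorem above covers these atoms if they can be found true at the instances concerned. It also covers them if the learner can query them directly, as relations in their own right. The original statement makes no such proviso, and read literally it is false.

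**Proposition:** Without testability, all three alternatives can fail.

**Proof:** Take two individuals $a$ and $b$. Let $P$ hold of $a$ only, let $Q$ hold of $b$ only, and let $R$ be the identity relation. The image $R{\uparrow}P$ has value $1$ at $a$ and $0$ at $b$, and $R{\uparrow}Q$ has these values interchanged. So $P=R{\uparrow}P$ and $Q=R{\uparrow}Q$ may be hypothesised, and no test refutes them. They imply

$$\alpha:\qquad P\cap Q=(R{\uparrow}P)\cap(R{\uparrow}Q).$$

Let $\alpha'$ be any one-place sentence that may be hypothesised. Let $Y$ be the non-empty set of instances that confirm it or, for a strict containment, confirm either of its parts. Reassign every image the constant value $1$. This only replaces values $0$, so by the rules for $\neg$, $\cap$ and $\cup$ it preserves every non-zero value of a term. Hence $\alpha'$ is true in $\{-1,1\}^Y$. But $\alpha$ is false there, since its left side is constantly $-1$ and its right side constantly $1$. So $\alpha'$ does not imply $\alpha$, and in particular $\alpha'$ is not $\alpha$.

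A two-place sentence that may be hypothesised is likewise true in a non-trivial algebra. It shares no atom with $\alpha$, so it cannot imply $\alpha$ either. ∎

### 3.2. Strict Containment

**Proposition:** For a strict containment $\alpha$, the theorem can fail if $\alpha'$ must be a single sentence of HL.

**Proof:** Take one individual, of which $P$ and $Q$ are true. Then $P=Q$ and $\neg P\neq P\cup\neg Q$ may be hypothesised, and they imply $\alpha$: $\neg P\subset P\cup\neg Q$.

No strict containment may be hypothesised, since its two parts need different confirming instances. No equation of HL implies $\alpha$: when every atom has value $0$ in the Kleene algebra $\{-1,0,1\}$, all equations are true and $\alpha$ is false. Finally, a confirmed denial remains true when we adjoin a coordinate at which $P$ is false and $Q$ is true, and this makes $\alpha$ false. ∎

The source gives no rule for $s\not\subset t$. If it is read in derivations as "$s\not\subseteq t$ or $s=t$", the theorem still holds. As a premiss it can be replaced by the stronger $s\not\subseteq t$, since data can establish it in no other way. As a conclusion it is true in $B$. If $s\not\subseteq t$ in $B$, alternative 2 holds. Otherwise $s=t$ in $B$, and a model $K$ of $E$ with $s<t$ would give a model $K\times B$ of the premisses with $s<t$. So the conclusion is derivable from $E$, and alternative 3 holds.

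## 4. Comparison with the Original Proof

The argument outlined in [Delgrande 87] is an induction on a derivation of $\alpha$. It has to show that evidence survives each kind of step. Evidence does not survive the step from $s=t$ to $\neg s=\neg t$, so the induction must also accommodate substitutes for the sentences derived. The present proof has no induction on derivations and no analysis of rules. The difficulty with negation is settled once, in the lemma, and $\alpha'$ is given by an explicit formula.

The resulting procedure is also simpler, since it needs no derivation as input. Suppose that $f$ instances are adequate, that the sentences contain $p$ distinct atoms, and that there are $m$ denials among the premisses. The proof requires only that $X$ contain $f$ confirming instances of one equational premiss, if there is one, and one confirming instance of each denial. So $p(f+m)$ tests of atoms suffice, with $p$ more for the corollary. For equational premisses and fixed $f$, the number of tests is linear in the size of the sentences, whereas the original bound is linear in the length of the derivation.

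## 5. Conclusion

For testable relations, and with strict containments treated as pairs, Delgrande's theorem follows from two observations. Fully tested instances obey two-valued logic, and any equation has an equivalent form that is confirmed wherever its sides are known to agree. Neither qualification can be dropped. For an equation derived from equations, testing at most one further instance either refutes a premiss or supports a hypothesis equivalent to the conclusion.

## Bibliography

[1] G. Boole, *An Investigation of the Laws of Thought*, Walton and Maberly, 1854.

[2] P. Burmeister and R. Holzer, "On the Treatment of Incomplete Knowledge in Formal Concept Analysis", *Conceptual Structures: Logical, Linguistic, and Computational Issues*, Lecture Notes in Computer Science 1867, Springer, 2000, pp 385–398.

[3] J.P. Delgrande, "A Foundational Approach to Conjecture and Knowledge", Ph.D. thesis, Technical Report CSRI-173, University of Toronto, 1985.

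[4] J.P. Delgrande, "A Formal Approach to Learning from Examples", *Proceedings of the Tenth International Joint Conference on Artificial Intelligence*, 1987.

[5] J.A. Kalman, "Lattices with Involution", *Transactions of the American Mathematical Society* 87, 1958, pp 485–491.

[6] S.C. Kleene, *Introduction to Metamathematics*, North-Holland, 1952.

[7] J.C.C. McKinsey, "The Decision Problem for Some Classes of Sentences without Quantifiers", *Journal of Symbolic Logic* 8, 1943, pp 61–76.

[8] E.Y. Shapiro, "Inductive Inference of Theories from Facts", Research Report 192, Department of Computer Science, Yale University, 1981.
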